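# ONE CONSTRAINT IS SAFE, TWO ARE NOT: MULTIPLIER GROWTH IN PRIMAL-DUAL POLICY GRADIENT WITH SOFTMAX POLICY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The primal-dual policy gradient algorithm (PD-PG) for constrained Markov decision processes (CMDPs) applies vanilla gradient steps to a softmax policy and places no upper cap on its Lagrange multipliers. We ask how large these multipliers become, and show that the answer depends on the number of constraints. With one constraint and small step-sizes, the multiplier grows sublinearly in every feasible CMDP whose initial distribution has full support. For all but finitely many cost limits it stays bounded, which gives an average violation of $\mathcal O(1/T)$ with exact gradients and $\mathcal O(1/\sqrt T)$ with one trajectory per iteration. With two constraints, the multipliers can grow linearly. We construct a six-state CMDP whose unconstrained optimal policy is deterministic and strictly feasible, yet every iterate from the uniform initialization is both infeasible and suboptimal by a constant. This disproves the $\mathcal O(\epsilon^{-2})$ iteration complexity claimed for PD-PG.

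## 1 INTRODUCTION

Safe reinforcement learning is usually modeled as a CMDP (Altman, 1999) and solved through its Lagrangian. The paper *Convergence Rate of Primal-Dual Approach to Constrained Reinforcement Learning with Softmax Policy*, cited below as [CR], studies the plainest method of this kind. Its algorithm PD-PG uses no Fisher matrix, no regularizer and no upper cap on the multipliers.

The missing cap deserves attention. [CR] shows that the *optimal* multiplier is bounded, but controls the size of the *iterates* only by the trivial estimate $\|\boldsymbol\lambda_T\|=\mathcal O(\eta T)$, its Eq. (153). A multiplier accumulates constraint violation, so any improvement of this estimate to $o(\eta T)$ is a safety guarantee. We therefore ask:

(i) When do the multipliers of PD-PG stay bounded?

(ii) Can the trivial estimate be attained, even if no constraint binds at the optimum?

(iii) Does boundedness survive sampling?

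### 1.1 MAIN CONTRIBUTIONS

**One Constraint.** Theorem 1 shows that the multiplier is bounded, uniformly over time and over small step-sizes, unless the cost limit equals the cost of a deterministic policy. In that exceptional case it is $\mathcal O(\sqrt{1+\eta T})$. We need no lower bound on action probabilities and no separation of time scales.

**Two Constraints.** Theorem 2 gives a fixed CMDP on which $\|\boldsymbol\lambda_T\|=\Theta(\eta T)$, although the optimal multiplier is zero. No iterate is nearly feasible or nearly optimal, so averaging and best-iterate selection both fail. The result covers the step-sizes of [CR] and the usual diminishing schedules. It extends to faster dual steps and to PID multipliers.

**Model-Free Learning.** Theorem 3 extends the boundedness result to geometric-horizon estimators.

### 1.2 RELATED WORK

**Primal-Dual Methods for CMDPs.** In convex problems, Slater's condition controls the multipliers for any number of constraints (Nedić & Ozdaglar, 2009; Yu et al., 2017). Policy gradient analyses usually impose such a bound by projection. Ding et al. (2020) do so for natural gradients. Ying et al. (2022) do so for vanilla gradients, under a local invertibility assumption on the map from parameters to occupancy measures. Recent last-iterate results modify the algorithm by optimism or regularization (Ding et al., 2023; Montenegro et al., 2024; Lu et al., 2026). These results do not apply to PD-PG; see Table 1.

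| Result | Gradient | Multiplier | Setting | Average violation |
|---|---|---|---|---|
| Ding et al. (2020) | natural | capped | softmax | $\mathcal O(T^{-1/2})$ |
| Ying et al. (2022) | vanilla | capped | invertibility assumption | $\mathcal O(T^{-1/3})$ |
| **Theorem 1(i)** | vanilla | uncapped | one constraint, generic limit | $\mathcal O(T^{-1})$ |
| **Theorem 1(ii)** | vanilla | uncapped | one constraint, any feasible limit | $\mathcal O(T^{-1/3})$ |
| **Theorem 2** | vanilla | uncapped | two constraints | $\Omega(1)$ |
| **Theorem 3** | vanilla, sampled | uncapped | one constraint, generic limit | $\mathcal O(T^{-1/2})$ |

Table 1: Constraint violation of primal-dual policy gradient methods. The first two results also bound the optimality gap; Theorems 1 and 3 do not.

**Failures of Gradient Dynamics.** Softmax policy gradient can be very slow (Li et al., 2021) and adapts poorly to changing rewards (Hennes et al., 2020). For a fixed reward it nevertheless converges (Agarwal et al., 2021; Mei et al., 2020), and our Lemmas 1 and 2 adapt arguments from these two papers. Descent-ascent can cycle in hidden bilinear games (Flokas et al., 2019) and under two-sided Polyak-Łojasiewicz conditions (Mourrat, 2026). Those cycles are bounded, whereas ours expands geometrically. Proving instability through an expanding cycle of a fluid limit is a method from queueing theory (Kumar & Seidman, 1990; Rybko & Stolyar, 1992).

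## 2 PRELIMINARIES

**Constrained Reinforcement Learning.** A CMDP has finite state and action sets $\mathcal S,\mathcal A$, a discount $\gamma\in(0,1)$ and an initial distribution $\rho_0$. Its reward $r$ and costs $c_1,\dots,c_m$ take values in $[-1,1]$. We write $J(\pi)$ and $\mathbf c(\pi)=(C_1(\pi),\dots,C_m(\pi))^\top$ for their expected discounted sums. The value and advantage functions are $V_\pi,A_\pi$ for the reward and $V^{c_i}_\pi,A^{c_i}_\pi$ for the costs. An optimal policy $\pi_\star$ maximizes $J$ subject to $\mathbf c(\pi)\preceq\mathbf b$.

**Assumption 1.** *Some policy is feasible, and $\rho_{\min}:=\min_s\rho_0(s)>0$.*

Let $\nu_\pi(s)=\sum_{t\ge0}\gamma^t\,\mathbb P_\pi(s_t=s)\ge\rho_{\min}$. The performance difference lemma (Kakade & Langford, 2002) states that

$$C_i(\pi')-C_i(\pi)=\sum_{s,a}\nu_{\pi'}(s)\pi'(a|s)A^{c_i}_\pi(s,a).\tag{1}$$

**Policy Gradient with Softmax Policy.** For $\pi_{\boldsymbol\theta}(a|s)\propto e^{\theta_{s,a}}$, the gradients of $J$ and $C_i$ in $\boldsymbol\theta$ are (Agarwal et al., 2021)

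$$\mathbf G^r(\pi)[s,a]=\nu_\pi(s)\pi(a|s)A_\pi(s,a),\qquad \mathbf G^{c_i}(\pi)[s,a]=\nu_\pi(s)\pi(a|s)A^{c_i}_\pi(s,a).\tag{2}$$

These expressions are smooth on the compact set of all stationary policies, boundary included. In particular, they are Lipschitz in $\boldsymbol\theta$.

## 3 MULTIPLIER GROWTH WITH EXACT POLICY GRADIENT

---
**Algorithm 1** PD-PG [CR], with step-sizes $\eta_t>0$

Start from $\boldsymbol\theta_0=\mathbf 0$ and $\boldsymbol\lambda_0=\mathbf 0$. With $\pi_t=\pi_{\boldsymbol\theta_t}$, repeat

$$\boldsymbol\theta_{t+1}=\boldsymbol\theta_t+\eta_t\Big(\mathbf G^r(\pi_t)-\sum_i\boldsymbol\lambda_t[i]\,\mathbf G^{c_i}(\pi_t)\Big),\qquad\boldsymbol\lambda_{t+1}=\{\boldsymbol\lambda_t+\eta_t(\mathbf c(\pi_t)-\mathbf b)\}_+ .$$

---

We call $\tau_t=\sum_{k<t}\eta_k$ the *elapsed time* and assume $\tau_t\to\infty$. A finite run is regarded as the beginning of an infinite one. The dual update gives, for $t_1<t_2$,

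$$\sum_{t=t_1}^{t_2-1}\eta_t\,(C_i(\pi_t)-b_i)\le\boldsymbol\lambda_{t_2}[i].\tag{3}$$

We also use the solution of the scalar recursion $\lambda_{t+1}=\{\lambda_t+y_t\}_+$:

$$\lambda_t=S_t+\max_{k\le t}\{-S_k\}_+,\qquad S_t=\lambda_0+\sum_{k<t}y_k.\tag{4}$$

The map $S\mapsto\lambda$ is 2-Lipschitz in the supremum norm.

### 3.1 ONE CONSTRAINT

For $m=1$ we drop the index $i$. Let $\mathcal B$ be the finite set of costs $C(\pi)$ of deterministic stationary policies.

**Theorem 1.** *Let $m=1$ and let Assumption 1 hold. There are $\Lambda,\bar\eta>0$, depending only on the CMDP, such that Algorithm 1 satisfies the following.*

*(i) If $b\notin\mathcal B$ and $\eta_t\le\bar\eta$ for all $t$, then $\lambda_t\le\Lambda$ for all $t$.*

*(ii) For any feasible $b$, if $\eta_t\sqrt{1+\tau_t}\le\bar\eta$ for all $t$, then $\lambda_t\le\Lambda\sqrt{1+\tau_t}$ for all $t$.*

The proof is in Appendix A. It uses compactness, so the constants are not explicit.

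**Remark 1.** *Take a constant step-size $\eta$. In case (i), (3) bounds the signed violation over every window of iterations by $\Lambda/\eta$, so the average violation is $\mathcal O(1/T)$. In case (ii), it is $\mathcal O(T^{-1/3})$ when $\eta$ is a small multiple of $T^{-1/3}$. For the choice $\eta=\Theta(T^{-1/2})$ of [CR], the two rates are $\mathcal O(T^{-1/2})$ and $\mathcal O(T^{-1/4})$.*

### 3.2 TWO CONSTRAINTS

We call the step-sizes *admissible* if, for all $t$,

$$\eta_t\le1\quad\text{and}\quad\eta_t\tau_t\le2\sqrt{\log(e+\tau_t)}.\tag{5}$$

A finite schedule satisfying (5) can be continued by $\eta_t=1/(1+\tau_t)$. The following schedules are admissible:

- $\eta_t=(t+1)^{-\alpha}$ with $\alpha\in[\frac12,1]$;
- any constant $\eta\le1$, for $2/\eta^2$ iterations;
- any constant $\eta\le\kappa/\sqrt T$, for $T$ iterations, where $\kappa$ is arbitrary and $T\ge T_0(\kappa)$.

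For the last item, use $\eta\tau_t\le\kappa^2$ when $\tau_t\ge e^{\kappa^4}$, and $\eta\tau_t\le\eta e^{\kappa^4}$ otherwise.

**Theorem 2.** *For every $\gamma\in(0,1)$ there are a constant $K$ and a CMDP with six states, two constraints and $\rho_{\min}>0$ with the following properties.*

*(i) A deterministic policy $\pi_\star$ maximizes $J$ over all policies and satisfies $\mathbf c(\pi_\star)\prec\mathbf b$.*

*(ii) For all admissible step-sizes and all $t\ge0$, Algorithm 1 satisfies*

$$C_1(\pi_t)-b_1\ge\frac{\gamma^2}{2020},\qquad J(\pi_\star)-J(\pi_t)\ge\frac{\gamma^2}{10},\qquad\boldsymbol\lambda_t[1]\ge\frac{\gamma^2}{2020}\,\tau_t .$$

*(iii) For the same step-sizes, at one of the states $\pi_t$ gives the unique optimal action probability at most $K/(1+\tau_t)^2$.*

The proof is in Appendix B.

**Remark 2.** *The proof tolerates any bounded perturbation $e_{t,s}$ in the recursion (12). The constant violation and the constant optimality gap therefore persist in three variants.*

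- *PID multipliers. The primal step may use $\boldsymbol\lambda_t+\boldsymbol\Delta_t$ with $\|\boldsymbol\Delta_t\|$ bounded, as in Stooke et al. (2020). The number of actions then depends on the bound.*
- *Faster dual steps. The dual step-size may be $k\eta_t$ for any $k\ge1$, provided $\sqrt k\,\eta_t$ is admissible. Dividing $\boldsymbol\lambda$ by $\sqrt k$ gives Algorithm 1 with these step-sizes and reward $r/\sqrt k$.*
- *Two actions per state. The instance below uses many actions only to set the initial odds. Two suffice if the same initial odds are set through $\boldsymbol\theta_0$.*

### 3.3 THE INSTANCE

Fix a small $\varepsilon>0$ and then a large integer $n$. The states are $0,1,2,3,4,4'$, each with $n$ actions. State $0$ is absorbing, with zero reward and cost.

At the other states each action is either *on* or *off*, and actions of the same kind are identical. State $2$ has exactly one off action. States $1,3,4,4'$ have exactly one on action. On actions have reward $1$, and off actions have zero reward and cost. Put $\beta=\gamma^2/1010$ and

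$$\mathbf v_0=\binom{25}{-2},\quad\mathbf v_1=\binom{-24}{23},\quad\mathbf v_2=\binom{110}{-110},\quad\mathbf v_3=\binom{84}{-116},\quad\mathbf v_4=\binom{-198}{202}.$$

The cost limit is $\mathbf b=-\beta\mathbf v_0$, and Table 2 gives the remaining data. All costs lie in $[-1,1]$.

| State | $\rho_0$ | Next state if on | Next state if off | Cost if on |
|---|---|---|---|---|
| $1$ | $1/5$ | $2$ | $3$ | $5\beta\mathbf v_1$ |
| $2$ | $\gamma\varepsilon/5$ | $4$ or $4'$, equally likely | $0$ | $5\beta\mathbf v_2/\gamma$ |
| $3$ | $\gamma/5$ | $0$ | $0$ | $5\beta\mathbf v_3/\gamma$ |
| $4,4'$ | $\gamma^2\varepsilon^2/10$ each | $0$ | $0$ | $5\beta\mathbf v_4/\gamma^2$ |

Table 2: The instance of Theorem 2. State $0$ carries the remaining initial mass.

The mechanism is that a state learns in proportion to how often it is visited. While the second multiplier is large and state $1$ sends traffic to state $2$, state $2$ learns to play on, which is expensive for the first constraint. State $1$ responds by cutting off the traffic.

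State $2$ must now unlearn at a rate of order $\varepsilon$. Meanwhile the first multiplier grows by a factor of order $\varepsilon^{-1/2}$. When the traffic resumes, the second multiplier overshoots in proportion, and the cycle repeats at a larger scale.

Playing on at states $4$ and $4'$ would allow feasibility. Averaged over the visits to these states, however, the second multiplier is large enough to make that action look bad.

## 4 MULTIPLIER GROWTH IN MODEL-FREE LEARNING

### 4.1 UNBIASED ESTIMATORS

Let $m=1$. As in Paternain (2018) and [CR], draw independent horizons $N,N'$, each equal to $k\ge0$ with probability $(1-\gamma)\gamma^k$. Run $\pi_t$ from $s_0\sim\rho_0$ up to step $N+N'$, and set

$$\widehat C_t=\sum_{k=0}^{N}c(s_k,a_k),\qquad\widehat{\mathbf G}_t=\frac{\nabla_{\boldsymbol\theta}\log\pi_t(a_N|s_N)}{1-\gamma}\sum_{k=N}^{N+N'}(r-\lambda_tc)(s_k,a_k).\tag{6}$$

We have $\mathbb P(N\ge k)=\gamma^k$, and $s_N$ has law $(1-\gamma)\nu_{\pi_t}$. Hence these are unbiased estimators of $C(\pi_t)$ and $\mathbf G^r(\pi_t)-\lambda_t\mathbf G^c(\pi_t)$.

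### 4.2 VIOLATION RATE

**Theorem 3.** *Let $m=1$ and $b\notin\mathcal B$, let Assumption 1 hold, and fix $\kappa>0$. Run Algorithm 1 with the estimators (6) and $\eta=\kappa/\sqrt T$. There is a constant $\Lambda'$ such that, for all large $T$,*

$$\mathbb P\Big(\max_{t\le T}\lambda_t\le\Lambda'\Big)\ge1-\frac1T,\qquad\mathbb E\Big\{\frac1T\sum_{t<T}(C(\pi_t)-b)\Big\}_+=\mathcal O(T^{-1/2}).$$

The proof is in Appendix C.

### 4.3 COMMENT ON [CR]

Theorem 2 of [CR] bounds the best-iterate optimality gap and violation by $\mathcal O(1/\sqrt{c_\star T})$, where $c_\star=\inf_{s,t}\pi_t(a_\star(s)|s)$ and $a_\star(s)$ is the optimal action. The complexity $\mathcal O(\epsilon^{-2})$ follows by treating $c_\star$ as a positive constant of the problem.

Our instance meets the hypotheses of that theorem: Slater's condition, full support and a deterministic optimal policy. Yet with $\eta=\Theta(T^{-1/2})$ it has $c_\star=\mathcal O(1/T)$, and neither best-iterate quantity tends to zero. The claimed complexity is therefore false for two constraints.

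The argument for $c_\star>0$ in Lemma 15 of [CR] imports the limit $\pi_t(a_\star(s)|s)\to1$ from the unconstrained theory. That theory assumes a fixed reward, while PD-PG follows the changing reward $r-\sum_i\boldsymbol\lambda_t[i]c_i$.

## 5 CONCLUSION

With one constraint and small step-sizes, PD-PG is safe on average. With two constraints it can remain infeasible forever, even when neither binds at the optimum. We have not addressed reward optimality with one constraint. The counterexample also leaves open capped multipliers, sampled gradients, and constant step-sizes beyond the range (5).

## REFERENCES

[CR] *Convergence rate of primal-dual approach to constrained reinforcement learning with softmax policy.* Manuscript.

A. Agarwal, S. Kakade, J. Lee, G. Mahajan. On the theory of policy gradient methods. *JMLR*, 2021.

E. Altman. *Constrained Markov Decision Processes.* Chapman & Hall, 1999.

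D. Ding, K. Zhang, T. Başar, M. Jovanović. Natural policy gradient primal-dual method for constrained Markov decision processes. *NeurIPS*, 2020.

D. Ding, C.-Y. Wei, K. Zhang, A. Ribeiro. Last-iterate convergent policy gradient primal-dual methods for constrained MDPs. *NeurIPS*, 2023.

L. Flokas, E.-V. Vlatakis-Gkaragkounis, G. Piliouras. Poincaré recurrence, cycles and spurious equilibria in gradient-descent-ascent for non-convex non-concave zero-sum games. arXiv:1910.13010, 2019.

D. Hennes et al. Neural replicator dynamics. *AAMAS*, 2020.

S. Kakade, J. Langford. Approximately optimal approximate reinforcement learning. *ICML*, 2002.

P. R. Kumar, T. Seidman. Dynamic instabilities and stabilization methods in distributed real-time scheduling of manufacturing systems. *IEEE Trans. Automatic Control*, 1990.

G. Li, Y. Wei, Y. Chi, Y. Chen. Softmax policy gradient methods can take exponential time to converge. arXiv:2102.11270, 2021.

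M. Lu, M. Q. Lin, M. Chen, S. Vaswani. Last-iterate convergence for constrained MDPs: from dual descent to primal-dual. arXiv:2610.39524, 2026.

J. Mei, C. Xiao, C. Szepesvári, D. Schuurmans. On the global convergence rates of softmax policy gradient methods. *ICML*, 2020.

A. Montenegro et al. Last-iterate global convergence of policy gradients for constrained reinforcement learning. arXiv:2407.10775, 2024.

J.-C. Mourrat. PL conditions do not guarantee convergence of gradient descent-ascent dynamics. arXiv:2602.16517, 2026.

A. Nedić, A. Ozdaglar. Approximate primal solutions and rate analysis for dual subgradient methods. *SIAM J. Optimization*, 2009.

S. Paternain. *Stochastic Control Foundations of Autonomous Behavior.* PhD thesis, University of Pennsylvania, 2018.

A. Rybko, A. Stolyar. Ergodicity of stochastic processes describing the operation of open queueing networks. *Problems of Information Transmission*, 1992.

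A. Stooke, J. Achiam, P. Abbeel. Responsive safety in reinforcement learning by PID Lagrangian methods. *ICML*, 2020.

D. Ying, M. A. Guo, H. Lee, Y. Ding, J. Lavaei, Z.-J. M. Shen. Policy-based primal-dual methods for concave CMDP with variance reduction. arXiv:2205.10715, 2022.

H. Yu, M. Neely, X. Wei. Online convex optimization with stochastic constraints. *NeurIPS*, 2017.

# A PROOF OF THEOREM 1

Write $g(\pi)=C(\pi)-b$, $g_t=g(\pi_t)$ and $\bar g=\max_\pi|g(\pi)|$. Choose $\delta\in(0,1]$ with

$$\mathcal B\cap[b-4\delta,b+4\delta]\subseteq\{b\},$$

and define the compact set $\mathcal P=\{\pi:g(\pi)\le2\delta\}\cup\{\pi_0\}$.

The support of every $\pi\in\mathcal P$ contains a feasible deterministic policy. Indeed, the MDP restricted to that support has a deterministic cost minimizer. This minimizer has $g\le2\delta$ (for the uniform policy $\pi_0$, by Assumption 1), and hence $g\le0$ by the choice of $\delta$.

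## A.1 AUXILIARY LEMMAS

**Lemma 1.** *Let $\mu=(1-\gamma)\rho_{\min}/|\mathcal A|$. Every policy satisfies $\|\mathbf G^c(\pi)\|_2\ge\mu\,\mathrm{dist}(C(\pi),\mathcal B)$.*

*Proof.* Let $\hat\pi$ play a most likely action $\hat a(s)$ of $\pi$ at each state. By (2), $|A^c_\pi(s,\hat a(s))|\le|\mathcal A|\,\|\mathbf G^c(\pi)\|_2/\rho_{\min}$. Then (1) gives $|C(\hat\pi)-C(\pi)|\le\|\mathbf G^c(\pi)\|_2/\mu$. ∎

**Lemma 2.** *For every $M_0$ there are $\sigma,\eta'>0$ with the following property. If the step-sizes are at most $\eta'$, the PD-PG updates started from any softmax policy in $\mathcal P$ and any $\lambda\in[0,M_0]$ reach $g<\delta$ within elapsed time $\sigma$.*

*Proof.* Otherwise, for every $j$, some such run with step-sizes at most $1/j$ keeps $g\ge\delta$ for elapsed time $j$. The positive part in the dual update is then inactive. With $\mathbf G=\mathbf G^r-\lambda\mathbf G^c$, these runs are Euler schemes, up to local errors $\mathcal O(\eta_t^2)$ on bounded sets, for the smooth system

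$$\dot\pi(a|s)=\pi(a|s)\Big(\mathbf G[s,a]-\sum_{a'}\pi(a'|s)\mathbf G[s,a']\Big),\qquad\dot\lambda=g(\pi).\tag{7}$$

A subsequence converges locally uniformly to a solution that starts with $\pi\in\mathcal P$ and has $g\ge\delta$ forever. Its support is constant, and we delete the other actions. The remaining logits are finite and satisfy $\dot{\boldsymbol\theta}=\mathbf G$, so $\sum_a\theta_{s,a}$ is conserved for each $s$.

*The values converge.* Put $\alpha=1/(1+\lambda)$, which decreases to $0$. Let $\bar V,\bar A$ be the value and advantage of the current policy for the reward $\alpha r-(1-\alpha)c$. Then

$$\dot\theta_{s,a}=(1+\lambda)\nu_\pi(s)\pi(a|s)\bar A(s,a).$$

Apply (2) with initial state $s$. It shows that the change of policy contributes a sum of nonnegative terms to the time derivative of $\bar V(s)$. The change of $\alpha$ contributes $\dot\alpha\,(V_\pi(s)+V^c_\pi(s))\ge2\dot\alpha/(1-\gamma)$. Thus $\bar V(s)-2\alpha/(1-\gamma)$ is nondecreasing and bounded. Consequently $\bar V$ and $\bar A$ converge.

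*No limiting advantage is positive.* Fix $s$ and put $\psi=(1+\lambda)\nu_\pi(s)/\sum_ae^{\theta_{s,a}}$. The time derivative of $e^{-\theta_{s,a}}$ is $-\psi\bar A(s,a)$ for every $a$. Suppose $\bar A(s,a)$ has a positive limit for some $a$. Since $e^{-\theta_{s,a}}$ stays positive, $\int_0^\infty\psi<\infty$. As $\bar A$ is bounded, all logits at $s$ are then bounded below. Their sum is conserved, so they are also bounded above. Hence $\psi$ is bounded away from zero, which contradicts its integrability.

Since $\bar A+A^c_\pi\to0$, every remaining action has $\lim A^c_\pi(s,a)\ge0$. Let $\hat\pi$ be a feasible policy in the support. By (1), $\liminf\,(g(\hat\pi)-g(\pi))\ge0$. This contradicts $g(\hat\pi)\le0$ and $g(\pi)\ge\delta$. ∎

## A.2 DETAILS FOR PROOF OF THEOREM 1

Let $B\ge1$ bound $\|\mathbf G^r\|_2$, and let $H\ge1$ be a Lipschitz constant of $\mathbf G^c$ in $\boldsymbol\theta$. We assume $\eta_t\le1$ and $H\eta_t\lambda_t\le1$, and justify the latter at the end.

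**A One-Step Inequality.** Put $D_t=\mathrm{dist}(C(\pi_t),\mathcal B)$ and $\mathbf G=\mathbf G^r(\pi_t)-\lambda_t\mathbf G^c(\pi_t)$. For $\lambda_t>0$, smoothness and Lemma 1 give

$$\begin{aligned}g_{t+1}-g_t&\le\eta_t\langle\mathbf G^c,\mathbf G\rangle+\frac{\eta_t}{2\lambda_t}\|\mathbf G\|_2^2=\frac{\eta_t}{2\lambda_t}\big(\|\mathbf G^r\|_2^2-\lambda_t^2\|\mathbf G^c\|_2^2\big)\\&\le\frac{\eta_t}{2\lambda_t}\big(B^2-\mu^2\lambda_t^2D_t^2\big).\end{aligned}\tag{8}$$

Hence there is a constant $M\ge1$ such that $\lambda_t\ge M$ implies

$$g_{t+1}\le g_t+\delta/2,\qquad\text{and}\qquad g_{t+1}\le g_t-\eta_t\ \text{ if }D_t\ge\delta/2.\tag{9}$$

If $|g_t|\le2\delta$, then $D_t\ge|g_t|$. If in addition $b\notin\mathcal B$, then $D_t\ge2\delta$.

**Large Violations Have Bounded Multipliers.** If $\lambda_t\ge M$ and $g_t<\delta$, then $g_{t+1}<\delta$. This follows from the first part of (9) when $g_t<\delta/2$, and from the second part otherwise.

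A maximal stretch of iterations with $g\ge\delta$ therefore begins either at $t=0$ or just after an iteration with $\lambda<M$ and $g<\delta$. For small $\bar\eta$, it begins with $\pi\in\mathcal P$ and $\lambda\le M+1$. Lemma 2 with $M_0=M+1$ yields

$$g_t\ge\delta\quad\Longrightarrow\quad\lambda_t<\Lambda_0:=M+2+\sigma\bar g.\tag{10}$$

We also take $\bar\eta\bar g\le1$, so that one step changes $\lambda$ by at most $1$.

**Part (i).** A maximal stretch with $\lambda_t\ge\Lambda_0$ begins with $\lambda\le\Lambda_0+1$ and has $g_t<\delta$ throughout. On it, (9) gives $\{g_{t+1}\}_+\le\{g_t-\eta_t\}_+$. So $g$ becomes nonpositive within elapsed time $2$ and remains so for the rest of the stretch. Therefore $\lambda_t\le\Lambda_0+3$.

**Part (ii).** Fix $t$, put $Q=\Lambda_0\sqrt{1+\tau_t}$, and suppose $\lambda_t\ge Q$. Let $[t_0,t]$ be the longest stretch ending at $t$ on which $\lambda\ge Q$. By (10), $D_k\ge g_k$ on this stretch. Apply $y^2\ge2By-B^2$ to $y=\mu\lambda_kD_k$ in (8):

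$$g_{k+1}-g_k\le\eta_k\big(B^2/Q-B\mu g_k\big).$$

Summing over $t_0\le k<t$ gives

$$\lambda_t=\lambda_{t_0}+\sum_{k=t_0}^{t-1}\eta_kg_k\le Q+1+\frac{2\bar g}{B\mu}+\frac{B\tau_t}{\mu Q}\le\Lambda\sqrt{1+\tau_t}$$

for a suitable constant $\Lambda\ge\Lambda_0+3$.

**The Step-Size Condition.** In both parts, the bound on $\lambda_t$ uses (8) only at iterations before $t$. Decreasing $\bar\eta$ does not change $\Lambda$. With $\bar\eta\le1/(H\Lambda)$, the condition $H\eta_t\lambda_t\le1$ follows by induction on $t$. ∎

# B PROOF OF THEOREM 2

## B.1 REDUCTION TO FOUR LOGITS

By symmetry, actions of the same kind at a state keep equal logits, and states $4$ and $4'$ keep equal policies. For $s=1,\dots,4$, let $p_s$ be the total probability of playing on, and let $x_s=\log(p_s/(1-p_s))$. In this appendix, $\lambda_1,\lambda_2$ denote the components of $\boldsymbol\lambda$.

With $w=(p_1+\varepsilon)p_2+\varepsilon^2$, Table 2 gives

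$$\nu_\pi(1)=\tfrac15,\quad\nu_\pi(2)=\tfrac\gamma5(p_1+\varepsilon),\quad\nu_\pi(3)=\tfrac\gamma5(2-p_1),\quad\nu_\pi(4)=\nu_\pi(4')=\tfrac{\gamma^2}{10}w.$$

Hence $\mathbf c(\pi)-\mathbf b=\beta\,\mathbf g(p)$, where $\mathbf g=(g_1,g_2)^\top$ is

$$\mathbf g(p)=\mathbf v_0+p_1\mathbf v_1+(p_1+\varepsilon)p_2\mathbf v_2+(2-p_1)p_3\mathbf v_3+wp_4\mathbf v_4.\tag{11}$$

If a kind contains $k$ actions, the derivative of $p_s$ in one of their logits is $\pm p_s(1-p_s)/k$. One step therefore adds $\eta_t\,\omega\,p_s(1-p_s)\,\partial(J-\boldsymbol\lambda^\top\mathbf c)/\partial p_s$ to $x_s$, where $\omega=1+1/(n-1)\le2$. For $s=4$ this derivative holds state $4'$ fixed, which produces a factor $\frac12$.

Rename $\sqrt\omega\,\boldsymbol\lambda$ as $\boldsymbol\lambda$, and $\beta\sqrt\omega\,\eta_t$ as $\eta_t$. Multiplying step-sizes by a factor $q\le1$ preserves (5), because $\log(e+q\tau)\ge q\log(e+\tau)$. The algorithm becomes

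$$x_s\leftarrow x_s+\eta_t\,p_s(1-p_s)\big(f_s(p,\boldsymbol\lambda)+e_{t,s}\big),\qquad\boldsymbol\lambda\leftarrow\{\boldsymbol\lambda+\eta_t\mathbf g(p)\}_+,\tag{12}$$

where

$$\begin{aligned}f_1&=-\boldsymbol\lambda^\top(\mathbf v_1+p_2\mathbf v_2-p_3\mathbf v_3+p_2p_4\mathbf v_4),&f_3&=(2-p_1)(116\lambda_2-84\lambda_1),\\f_2&=-(p_1+\varepsilon)\boldsymbol\lambda^\top(\mathbf v_2+p_4\mathbf v_4),&f_4&=w\,(99\lambda_1-101\lambda_2).\end{aligned}$$

The term $e_{t,s}$ comes from the reward, and $|e_{t,s}|\le\bar e$ for a constant $\bar e$ depending only on $\gamma$. A *run* means any solution of (12) with $\boldsymbol\lambda_0=\mathbf 0$, admissible step-sizes and $|e_{t,s}|\le\bar e$. This notion does not involve $n$.

**The Switching System.** Put $X_s=\Phi(x_s)$ with $\Phi(x)=2\sinh x+2x$, so that $\Phi'(x_s)=1/(p_s(1-p_s))$. Write

$$z=(X,\boldsymbol\lambda,\tau),\qquad L\circ z=(L^2X,L\boldsymbol\lambda,L\tau).$$

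We will show that at large scales a run follows the system

$$\dot X_s=f_s(p,\boldsymbol\lambda),\qquad p_s=\mathbb I\{X_s>0\},\qquad\dot\lambda_i=g_i(p),\qquad\dot\tau=1,\tag{13}$$

except that $\dot\lambda_i=0$ when $\lambda_i=0$ and $g_i<0$. Solutions are Lipschitz and satisfy (13) almost everywhere. If $z(u)$ is a solution, so is $L\circ z(u/L)$.

Call $p\in[0,1]^4$ *compatible* with $X$ if $p_j=\mathbb I\{X_j>0\}$ whenever $X_j\ne0$. A solution is *regular* if, whenever $X_s(u)=0$, we have $f_s(p,\boldsymbol\lambda(u))\ne0$ for every $p$ compatible with $X(u)$.

Finally, put $U=X_4+0.9\{X_2\}_+$ and $R=10^8$, and define the compact set

$$\mathcal W=\big\{z:\ -X_1,\,X_2,\,-X_3,\,-U\in[0.1,R],\quad\lambda_1,\tau\in[0,R],\quad\lambda_2=0\big\}.$$

## B.2 AUXILIARY LEMMAS

**Lemma 3** (Expanding Cycle). *For every sufficiently small $\varepsilon$ there is $\bar\ell$ such that each point of $\mathcal W$ starts a regular solution on some interval $[0,\bar u]$ with the following properties.*

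*(a) $X_4\le-1/20$ throughout.*

*(b) For some $\ell\in[2,\bar\ell]$, the point $\ell^{-1}\circ z(\bar u)$ lies in $\mathcal W$, with all six quantities strictly inside their ranges.*

*(c) On a final subinterval of positive length, $\lambda_2=0$, no $X_s$ vanishes, and $p=(0,1,0,0)$.*

*Proof.* Asymptotic notation refers to $\varepsilon\to0$, uniformly over $\mathcal W$. We compute with $p_4=0$ and verify (a) at the end. Then $f_2=110(p_1+\varepsilon)(\lambda_2-\lambda_1)$, and the relevant values of $\mathbf g$ and $f_1$ are:

| $(p_1,p_2,p_3)$ | $\mathbf g$ | $f_1$ |
|---|---|---|
| $(0,1,0)$ | $(25,-2)+\varepsilon\mathbf v_2$ | $-86\lambda_1+87\lambda_2$ |
| $(0,0,0)$ | $(25,-2)$ | $24\lambda_1-23\lambda_2$ |
| $(1,0,0)$ | $(1,21)$ | $24\lambda_1-23\lambda_2$ |
| $(1,1,1)$ | $(195,-205)+\varepsilon\mathbf v_2$ | $-2\lambda_1-29\lambda_2$ |
| $(0,1,1)$ | $(193,-234)+\varepsilon\mathbf v_2$ | $-2\lambda_1-29\lambda_2$ |

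*Stage 1: pattern $(0,1,0)$.* Here $\lambda_2$ stays at $0$ and $\lambda_1$ increases. In terms of $P=\int\lambda_1\,du$,

$$X_1=X_1(0)-86P,\qquad X_2=X_2(0)-110\varepsilon P,\qquad X_3=X_3(0)-168P.$$

So $X_2$ crosses zero at $P_1=X_2(0)/(110\varepsilon)$.

*Stage 2: pattern $(0,0,0)$.* Still $\lambda_2=0$, and the formulas for $X_2,X_3$ persist. Now $dX_1/dP=24$, so $X_1$ crosses zero at $P_2=P_1+(86P_1-X_1(0))/24$. At that moment

$$\lambda_1^2=\lambda_1(0)^2+50P_2+220\varepsilon P_1,\qquad\tau\le R+\lambda_1/25.$$

Set $\ell=\sqrt{P_2/8}=\Theta(\varepsilon^{-1/2})$. From now on we apply $\ell^{-1}\circ$ to the solution, rescale time accordingly, and restart the clock $u$ at each stage. In these units, Stage 2 ends with

$$X_1=0,\quad X_2=o(1),\quad X_2<0,\quad X_3=-1344+o(1),\quad\boldsymbol\lambda=(20+o(1),0),\quad\tau<1.$$

*Stage 3: pattern $(1,0,0)$.* Up to $o(1)$ in the coefficients,

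$$\boldsymbol\lambda=(20+u,\,21u),\quad X_1=480u-229.5u^2,\quad X_2=1100u(u-2),\quad X_3=168(u-2)(7u+4).$$

The constant term of $X_1$ is exactly zero and that of $X_2$ is negative. So the pattern persists until $u=2+o(1)$, where $X_1=42+o(1)$ and $\boldsymbol\lambda=(22,42)+o(1)$. There $f_2=2200+o(1)$ and $f_3=3024+o(1)$, whatever the values of $p_2,p_3$. Thus $X_2$ and $X_3$ both cross zero within a time $o(1)$.

*Stage 4: pattern $(1,1,1)$.* Up to $o(1)$ in the coefficients, $\boldsymbol\lambda=(22+195u,\,42-205u)$ and

$$X_1=42-1262u+2777.5u^2,\qquad X_2=2200u-22000u^2,\qquad X_3=3024u-20080u^2.$$

On $[0,1/25]$, the first polynomial has negative derivative and the other two have positive derivative. The first exceeds $3$ at $u=1/30$ and is below $-4$ at $u=1/25$. So $X_1$ crosses zero between these times, with

$$28<\lambda_1<30,\qquad33<\lambda_2<36,\qquad48<X_2<53,\qquad0<X_3<90.$$

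*Stage 5: $p_1=0$ and $p_2=1$, for $0\le u\le20$.* For either value of $p_3$ we have $25\le g_1\le194$ and $g_2\le-2$. So $\lambda_1$ increases and stays below $4000$, while $\lambda_2$ is nonincreasing and vanishes for $u\ge18$. Hence $f_3$ is strictly decreasing, and

$$f_3\le2\big(116\cdot36-84(28+25u)\big)=3648-4200u.$$

Thus $X_3$ crosses zero exactly once, before $u=2$, and $f_3<0$ from that moment on. It follows that

$$f_1=-2\lambda_1-29\lambda_2+\tfrac12(1-p_3)f_3\le-56$$

throughout the stage, so $X_1$ stays negative. Meanwhile $X_2$ changes by $\mathcal O(\varepsilon)$ and stays positive.

All $|f_s|$ are below $10^6$ in this stage. At $u=20$ we therefore have $-X_1,X_2,-X_3\in(1,R)$ and $\lambda_1,\tau\in(0,R)$. Property (c) holds on $[18,20]$.

*The fourth coordinate.* Almost everywhere,

$$\dot U=f_4+0.9\,p_2f_2=-2(p_1+\varepsilon)p_2\lambda_2+\varepsilon^2(99\lambda_1-101\lambda_2).$$

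In the original units, the integral of $\lambda_1+\lambda_2$ over all five stages is $\mathcal O(\ell^2)=\mathcal O(1/\varepsilon)$. Hence $X_4\le U\le-0.1+\mathcal O(\varepsilon)$, which proves (a).

In the rescaled units, $U$ starts at $o(1)$ and changes by $o(1)$ outside Stage 4. In Stage 4 it drops by at least $2\cdot33/30$ and at most $2\cdot42/25+o(1)$. It ends in $(-4,-2)$, which completes (b).

*Regularity.* Each crossing above has $f_s\ne0$, and $f_s$ does not depend on $p_s$. Only $X_2$ and $X_3$ can vanish together, and $f_2,f_3$ depend on neither $p_2$ nor $p_3$. ∎

Fix $\varepsilon\le1/100$ small enough for Lemma 3.

**Lemma 4** (Tracking). *Let $z(\cdot)$ be a regular solution on $[0,\bar u]$. Take a sequence of runs, iterations $t_j$ and scales $L_j\to\infty$. Define $z^j(u)=L_j^{-1}\circ z_t$, where $z_t$ is the last iterate of the $j$-th run with $\tau_t\le\tau_{t_j}+L_ju$. If $z^j(0)\to z(0)$, then $z^j\to z$ uniformly on $[0,\bar u]$.*

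*Proof.* Write $L=L_j$. On the iterations considered, $\tau_t=\mathcal O(L)$. Also $\|\boldsymbol\lambda_t\|=\mathcal O(\tau_t)$, because $\boldsymbol\lambda_0=\mathbf 0$.

*Discretization error.* Fix $s$ and put $h_t=\eta_t(f_s+e_{t,s})$. By (5), $|h_t|\le\bar h=\mathcal O(\sqrt{\log L})$, and $\sum_t|h_t|=\mathcal O(L^2)$. The logit increment is $\Delta x=h_t/\Phi'(x)$, so $|\Delta x|\le|h_t|$.

Since $|\Phi''|\le\Phi'$, we have $\Phi'(y)\le e^{|y-x|}\Phi'(x)$. Taylor's formula gives

$$|\Delta X-h_t|\le\bar he^{\bar h}|\Delta x|=L^{o(1)}|\Delta x|.\tag{14}$$

Thus the jumps of $z^j$ tend to zero, and $|X|\le L^3$ for large $j$. Since $|\Phi(x)|\ge e^{|x|}-1$, also $|x|=\mathcal O(\log L)$.

The errors in (14) sum to $o(L^2)$ over two kinds of stretches:

- those on which $x$ is monotone, since there $\sum|\Delta x|=\mathcal O(\log L)$;
- those on which $|X|\ge aL^2$ for a fixed $a>0$, since there $\Phi'\ge|\Phi|/2$ gives $\sum|\Delta x|=\mathcal O(1)$.

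*Local convergence.* By regularity, each point of the solution has an open ball $\mathcal N$ around it and a constant $a>0$ such that every coordinate $s$ is of one of two types. Either $|X_s|\ge a$ on $\mathcal N$, or $f_s$ has a fixed sign and $|f_s|\ge a$ on $\mathcal N$ for all $p$ sufficiently close to being compatible with the center.

While $z^j\in\mathcal N$, the probabilities of the first type converge uniformly to $0$ or $1$. For large $j$ the logits of the second type are therefore monotone, because $aL>\bar e$. So, on any time interval during which $z^j$ stays in $\mathcal N$, the increment of $X^j_s$ equals $\int f_s(p^j,\boldsymbol\lambda^j)\,du+o(1)$.

Partition $[0,\bar u]$ into finitely many closed intervals, on each of which $z$ stays in one such ball. Suppose $z^j\to z$ at the left endpoint of one interval, and stop $z^j$ when it leaves the ball. By the Arzelà-Ascoli theorem, every subsequence of the stopped paths has a further subsequence converging uniformly to a Lipschitz path.

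Until this limit leaves the ball, its coordinates of the second type are strictly monotone, so each vanishes at most once. Hence $p^j$ converges almost everywhere to the sign pattern of the limit. By dominated convergence and (4), the limit solves (13) until it leaves the ball.

Solutions within the ball are unique. Indeed, each coordinate crosses zero at most once and in a prescribed direction, so the current state determines the pattern that follows it. The limit therefore equals $z$ and does not leave the ball. Induction over the intervals completes the proof. ∎

## B.3 DETAILS FOR PROOF OF THEOREM 2

**Repeating the Cycle.** We claim that there is $L_*$ with the following property. Whenever a run has $z_t\in L\circ\mathcal W$ with $L\ge L_*$, there are $t'>t$ and $L'\in[2L,\bar\ell L]$ such that

$$z_{t'}\in L'\circ\mathcal W,\qquad\text{and}\qquad X_4\le-L^2/30\ \text{ on }[t,t'].\tag{15}$$

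Otherwise there are counterexamples with $L_j\to\infty$. By compactness, we may assume that their rescaled starting points converge in $\mathcal W$. By Lemma 4, the rescaled runs converge uniformly to the solution that Lemma 3 provides from the limit point.

For large $j$, property (a) gives the bound on $X_4$, and (b) gives the six range conditions with $L'=\ell L_j$. By (c), the run has $g_2\le-1$ on a final stretch of elapsed time $\Theta(L_j)$, at whose start $\lambda_2=o(L_j)$. So $\lambda_2$ is exactly zero at the end. Thus (15) holds for large $j$, a contradiction.

**Initialization.** The uniform policy has $x=(-1,1,-1,-1)\log(n-1)$. With $L_0^2=\Phi(\log(n-1))$,

$$L_0^{-1}\circ z_0=\big((-1,1,-1,-1),\mathbf 0,0\big).$$

This point has $U=-0.1$, so it lies in $\mathcal W$. Choose $n$ with $L_0\ge\max\{L_*,250\}$. Then (15) applies forever.

Since $|\Phi(x)|\le2e^{|x|}$, during a cycle of scale $L$ we have

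$$p_4\le e^{x_4}\le2/|X_4|\le60/L^2\le10^{-3},\qquad\tau_t\le R\bar\ell L.\tag{16}$$

**Part (i).** Backward induction shows that the maximizers of $J$ are exactly the policies that play on at all five nonabsorbing states. Let $\pi_\star$ be a deterministic one. It is strictly feasible, because (11) gives

$$\mathbf g(1,1,1,1)=\binom{-3}{-3}+\varepsilon\binom{-88}{92}+\varepsilon^2\mathbf v_4\prec\mathbf 0 .$$

**Part (ii).** By (11), (16) and $w\le2$,

$$g_1(p)\ge25-24p_1-198wp_4\ge\tfrac12.$$

Thus $C_1(\pi_t)-b_1\ge\beta/2=\gamma^2/2020$. Summing the original dual update gives the bound on $\boldsymbol\lambda_t[1]$.

For the reward, $V_{\pi_\star}(1)=1+\gamma+\gamma^2$, whereas $V_{\pi_t}(1)\le1+\gamma+\gamma^2p_4$. Since $\pi_\star$ is optimal from every state,

$$J(\pi_\star)-J(\pi_t)\ge\gamma^2(1-p_4)/5\ge\gamma^2/10.$$

**Part (iii).** The unique optimal action at state $4$ has probability $p_4$. By (16), $p_4=\mathcal O((1+\tau_t)^{-2})$. The rescaling in B.1 changes $\tau_t$ only by a constant factor. ∎

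# C PROOF OF THEOREM 3

We use the notation of Appendix A and define

$$\mathcal K_0=\{g(\pi)\le\delta,\ \lambda\le\Lambda_0\},\qquad\mathcal K_1=\{\pi\in\mathcal P,\ \lambda\le\Lambda_0+1\}.$$

The initial point lies in $\mathcal K_1$, and so does a neighborhood of $\mathcal K_0$.

**Return of the Exact Iteration.** There is $\sigma'$ such that, for all small constant $\eta$, the exact iteration from any softmax point of $\mathcal K_1$ reaches $\mathcal K_0$ within $\sigma'/\eta$ steps.

To see this, note that by Lemma 2 it reaches $g<\delta$ in bounded elapsed time, hence with a bounded multiplier. After that, (9) applies as long as $\lambda\ge\Lambda_0$. It shows that $g$ stays below $\delta$, decreases at least at unit rate until it is below $-\delta$, and then stays below $-\delta/2$. So $\lambda$ stays bounded, which justifies (9) for small $\eta$, and falls to $\Lambda_0$ in bounded elapsed time.

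**Comparison with the Sampled Iteration.** Put $\Lambda'=\Lambda_0+2+\sigma'\bar g$. Let $F$ be the right side of (7), and let $Y_t=N+N'+1$ be the trajectory length at iteration $t$. The softmax map has bounded first and second derivatives. So, while $\lambda_t\le\Lambda'$, the sampled increment of $(\pi,\lambda)$ before taking the positive part is

$$\eta F(\pi_t,\lambda_t)+\eta\,\xi_t+\mathcal O(\eta^2Y_t^2).$$

Here $\xi_t$ is a martingale difference with $\|\xi_t\|=\mathcal O(Y_t)$. We set $\xi_t=0$ when $\lambda_t>\Lambda'$.

Let $\mathcal E$ be the event that $Y_t\le\eta^{-1/4}$ for all $t<T$, and that $\|\eta\sum\xi_t\|\le\eta^{1/4}$ on every window of at most $\sigma'/\eta$ of these iterations. Each $Y_t$ is independent of the past and has an exponential tail. Bernstein's inequality for martingales bounds the failure probability of one window by $\exp(-\Omega(\eta^{-1/2}))$. A union bound gives $\mathbb P(\mathcal E)\ge1-1/T$ for large $T$.

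Work on $\mathcal E$, and suppose a sampled iterate lies in $\mathcal K_1$. If it lies in $\mathcal K_0$, the next step has size $\mathcal O(\eta^{3/4})$ and ends in $\mathcal K_1$.

Otherwise, compare it with the exact iteration from the same point. Over $\sigma'/\eta$ steps the quadratic remainders sum to $\mathcal O(\eta^{1/2})$. By (4) and the discrete Gronwall inequality, the two sequences stay within $\mathcal O(\eta^{1/4})$ on this window, up to and including any first iterate with $\lambda>\Lambda'$.

The exact multiplier is at most $\Lambda'-1$ on the window, so for small $\eta$ no such iterate exists. When the exact sequence reaches $\mathcal K_0$, the sampled one is back in $\mathcal K_1$. Repeating the argument gives $\max_{t\le T}\lambda_t\le\Lambda'$ on $\mathcal E$.

**Bounding the Constraint Violation.** The dual update gives $\eta\sum_{t<T}(\widehat C_t-b)\le\lambda_T$. Therefore

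$$\mathbb E\Big\{\frac1T\sum_{t<T}g_t\Big\}_+\le\frac{\Lambda'}{\eta T}+\mathbb E\Big|\frac1T\sum_{t<T}\big(\widehat C_t-C(\pi_t)\big)\Big|+\frac{\bar g}{T}.$$

The middle term averages martingale differences with bounded variance, so the right side is $\mathcal O(T^{-1/2})$. ∎
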